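# Distributed Multi-Agent Learning of a Linear Q-Function with Almost Linear Communication

Claude

*Autonomous unpublished manuscript*

*Abstract—* **We consider agents that observe different parts of a discounted Markov decision process (MDP) and must agree on its optimal Q-function, which is linear in $p$ known features. We prove that, for every fixed $\eta>0$, they can reach accuracy $\varepsilon$ by exchanging $\tilde O(p(pH)^{\eta})$ bits. Here $H$ is the effective horizon, and $\tilde O$ hides factors polylogarithmic in $H/\varepsilon$ and in the numbers of states, actions and agents. At least $\Omega(p)$ bits are necessary, while earlier methods use about $p^2$ bits, or $pH$ bits under Bellman completeness. No completeness, nonsingularity or mixing condition is required, and the agents only have to cover the optimal trajectories jointly. The algorithm combines 1) local tests built from sparse unbiased versions of Bellman inequalities and 2) a common belief regularized by mutual information. The result concerns communication only: the local computations are not efficient.**

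## I. Introduction

Q-learning [2] estimates the optimal action-value function $Q^*$ from data generated by other policies, which makes it a natural basis for collaboration. Linear function approximation reduces the object to be learned to $p$ numbers, but the usual guarantees are then lost. Convergence to $Q^*$ can fail even when $Q^*$ is exactly representable [4], [5].

Stanković, Beko and Stanković [1] combine Greedy-GQ [3] with a consensus scheme in which every agent transmits its parameter vector at every step. They prove weak convergence to stationary points of a sum of projected Bellman errors. In their last experiment each agent is confined to a part of the state space, so that none can learn alone, and the network still approaches the optimal policy. This raises the question studied here: *how much must agents with complementary behaviors communicate in order to find a representable $Q^*$ itself?*

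Let $m$ be the number of state-action pairs and $H=1/(1-\gamma)$. Complementary coverage has been studied for tabular models in [6], [7]. The federated and networked algorithms of [8], [9] exchange a Q-table $\tilde O(H)$ times, and [8] proves that $\tilde\Omega(mH)$ bits are necessary within a class of averaging schemes. The sample reuse method of [10] can be implemented with $\tilde O(mH^{2/3})$ bits. Federated learning in linear MDPs is treated in [11]. When the feature space is closed under Bellman backups, distributed value iteration takes $\tilde O(pH)$ bits.

If only $Q^*$ is representable, one can solve the linear program of [12] by a cutting plane protocol [13], [14]. This takes $\tilde O(p)$ cuts of $\tilde O(p)$ bits each. Nearly linear protocols of this type are known when the constraints are sparse, as in bipartite matching [15]. Bellman constraints are dense, however, and sampling them directly costs a power of $H$. The sparsifiers of [16] apply to a fixed Markov chain, and their size is at least its number of states.

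We show that almost linearly many bits suffice. Up to an arbitrarily small power of $pH$ and polylogarithmic factors, *finding $Q^*$ costs as much communication as announcing its parameter vector once*. The proof has two main parts. First, along any policy, transition rows have accurate sparse unbiased descriptions on average. Second, a suitable online learner makes progress with such noisy constraints, even when the true parameter is far from typical under its current belief.

Several ingredients come from earlier work. The learner is an instance of follow-the-regularized-leader [17], and its regularizer is related to the chaining of mutual information [18]. Lemma 2 uses the finite-class argument for sequential complexities [19]. Lemma 3 uses embeddings by exponential random variables [20]. The variance correction in the tests is a form of double sampling [21].

Section II states the problem and the algorithm. Section III analyzes the state shared by the network. Section IV proves the main result, Theorem 2. Section V gives examples and the lower bound.

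## II. Problem Formulation. Definition of the Algorithm

Consider a finite MDP $\{\mathcal S,\mathcal A,P,r\}$ with rewards in $[-1,1]$ and discount factor $\gamma\in[0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$, $m=|\mathcal X|$ and $V^*(s)=\max_aQ^*(s,a)$, and fix a deterministic optimal policy $\pi^*$. For features $\phi:\mathcal X\to\mathbb R^p$, we regard $Q_\theta(x)=\theta^T\phi(x)$ as a vector in $\mathbb R^{\mathcal X}$. The unit vectors of this space are $e_x$, and $|\cdot|$ is the standard Euclidean norm.

All $N$ agents know $\mathcal X$, $\gamma$, $\phi$, an accuracy $\varepsilon\in(0,1)$, and a set $\mathcal X_0\subseteq\mathcal X$ on which $Q^*$ is wanted. Agent $i$ has explored a private set $\mathcal X_i\subseteq\mathcal X$. For each $x\in\mathcal X_i$ it privately holds a reward $r_i(x)\in[-1,1]$ and a distribution $P_i(\cdot|x)$. Local computation is unrestricted. We assume the following, for some $\zeta\ge0$.

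(A1) $\min_\theta\|Q_\theta-Q^*\|_\infty\le\zeta$.

(A2) Every pair that can be visited by starting in $\mathcal X_0$ and then following $\pi^*$ belongs to $\bigcup_i\mathcal X_i$.

(A3) For $x\in\mathcal X_i$, the support of $P_i(\cdot|x)$ is contained in that of $P(\cdot|x)$, and
$$\Big|r_i(x)+\gamma\sum_{s'}P_i(s'|x)V^*(s')-Q^*(x)\Big|\le\zeta .$$

(A4) The communication graph is fixed, known and strongly connected.

With exact rows and a representable $Q^*$ we have $\zeta=0$.

We may assume that the features span $\mathbb R^p$. Taking as a basis $p$ feature vectors of maximal absolute determinant, we obtain $\|\phi(x)\|_\infty\le1$ and $\|\theta\|_\infty\le\|Q_\theta\|_\infty$.

*1) Parameters:* Fix $\eta\in(0,1/8]$ and put $q=1+\eta$. All constants $C,C_1,\dots$ depend only on $\eta$. Let $M=(2mNH/\varepsilon)^{C_5}$, $L=\log M$, and
$$\begin{gathered}
J=\lceil\eta^{-2}\rceil,\quad B=\lceil(10HL)^{1/J}\rceil,\quad K=JB,\quad \Lambda=C_1KL^{J+1},\\
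\alpha=\frac1{48\Lambda},\quad k=\lceil(4/\alpha^2)^{1/\eta}\rceil,\quad W=(C_4\,pL^6\alpha^{-8})^{1/(1-4\eta)},\\
\Gamma=\frac{4W^\eta}{\alpha},\quad \kappa=\frac{\alpha}{4\Gamma},\quad \delta=\frac{\varepsilon}{25W\Gamma H},\quad D=24\Gamma H\delta,\\
\beta=C_2L\kappa^{-4},\quad \sigma=\frac1{C_3L^2}.
\end{gathered}\tag{1}$$
The constants $C_1,\dots,C_5$ are taken sufficiently large, in this order. Every quantity in (1), and its inverse, is bounded by a polynomial in $mH/\varepsilon$ and $L$. Hence $C_5$ can be chosen so that $M$ exceeds each fixed polynomial in $m$, $H$, $B^J$ and these quantities that occurs below.

Let $\Theta$ be a finite subset of $\{\theta:\|Q_\theta\|_\infty\le2H\}$ that is $\delta/5$-dense in the norm $\|Q_\theta\|_\infty$. Write $u=(\theta,1)$, so that $|u|\le M$. We identify an affine function $a(\theta)=a^Tu$ with its coefficient vector $a\in\mathbb R^{p+1}$.

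*2) Common belief:* Every agent stores the same positive definite matrix $A$ and function $F:\Theta\to\mathbb R$. Initially $A=M^{-2}I$ and $F=0$. For a distribution $\mu$ on $\Theta$ define
$$R_A(\mu)=\int_0^\infty s^{q-1}\,\mathsf I\big(u;\,u+sA^{-1/2}g\big)\,ds,\tag{2}$$
where $\theta\sim\mu$, $g$ is an independent standard Gaussian vector, and $\mathsf I$ is mutual information. The information is at most $\min\{\log|\Theta|,\max_u u^TAu/(2s^2)\}$, so $R_A$ is finite and continuous. The *belief* $\mu$ is a maximizer, selected by a fixed rule, in
$$\Phi=\max_\mu\{\beta R_A(\mu)-E_\mu F\}.\tag{3}$$
A bar denotes the mean under $\mu$, and $\|\cdot\|_q$ is the $L_q(\mu)$ norm.

An affine function $a$ is *admissible* if $|a|\le M$ and $\|a\|_q\le1$. It is *resolved* if $a^TA^{-1}a\le1$. A *test* is a function
$$f=\sum_{j=1}^6c_j\,(a_j)_+^{\,q_j},\qquad |c_j|\le1,\quad q_j\in\{1,q\},$$
with admissible $a_j$. Two updates are allowed.

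- *Refinement* by an admissible unresolved $a$ replaces $A$ by $A+\sigma^2aa^T/(a^TA^{-1}a)$.
- *Application* of a test whose $a_j$ are all resolved replaces $F$ by $F+f$.

*3) Local tests:* The belief defines a norm on $\mathbb R^{\mathcal X}$,
$$\|v\|=\|v^T(Q_\theta-\bar Q)\|_q+\delta|v|.\tag{4}$$
For a nonnegative $w\in\mathbb R^{\mathcal X}$ put
$$\rho(w)=\min_{I\subseteq\mathcal X,\ |I|\le K}\ \sum_{z\in\mathcal X}w(z)\,\mathrm{dist}(e_z,\mathbb R^I),\tag{5}$$
where $\mathbb R^I$ consists of the vectors supported on $I$ and distances are taken in (4).

Take a minimizing $I$, and write $e_z=c_z+v_z$ with $c_z$ a nearest point of $\mathbb R^I$. Let the random vector $V$ equal $\rho(w)v_z/\|v_z\|$ with probability $w(z)\|v_z\|/\rho(w)$, and let $V=0$ if $\rho(w)=0$. With independent copies $V_1,\dots,V_k$, set
$$\hat w=\sum_zw(z)c_z+\frac1k\sum_{j=1}^kV_j .$$
This vector has at most $K+k$ nonzero entries, and $E\hat w=w$. If $\hat w'$ is an independent copy, then $\|\hat w-w\|$ and $\|\hat w-\hat w'\|$ never exceed $2\rho(w)$.

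A *constraint* of agent $i$ is given by $x\in\mathcal X_i$ and a deterministic policy $\pi$. It determines
$$\begin{gathered}
w(s',a')=\gamma P_i(s'|x)\,\mathbf 1\{a'=\pi(s')\},\\
\ell(\theta)=(e_x-w)^TQ_\theta-r_i(x)+\delta,\qquad \tau=4\big(\|\ell\|_q+\rho(w)+\delta\big).
\end{gathered}\tag{6}$$
The constraint is *active* if
$$\|\ell\|_q>2\alpha\tau+\Gamma\bar\ell.\tag{7}$$
Put $y=\ell/\tau$ and $\hat y=[\bar\ell+(e_x-\hat w)^T(Q_\theta-\bar Q)]/\tau$, and define $\hat y'$ from $\hat w'$ in the same way. Then $E\hat y(\theta)=y(\theta)$ for every $\theta$. The random test of the constraint is
$$f=\begin{cases}-\hat y,&\|y\|_q\le\alpha,\\[2pt]
-\hat y+W^{-\eta}\big(\tfrac12|\hat y|^q-|\hat y-\hat y'|^q\big),&\|y\|_q>\alpha.\end{cases}\tag{8}$$

The test is transmitted as $x,\bar\ell,\tau,\hat w,\hat w'$ and one bit for the case. Every number is rounded to $O(L)$ bits, so that $\hat y$ and $\hat y'$ change by at most $M^{-4}$ on $\Theta$. Then $f$ changes by at most $\kappa$ on $\Theta$, and the message has $O((K+k)L)$ bits. Before rounding, $\|\hat y\|_q\le1/2$ and $\|\hat y-\hat y'\|_q\le1/2$, and the coefficients are polynomially bounded in $m,H,1/\delta$. The rounded functions are therefore admissible.

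*4) The algorithm:* For $x\in\mathcal X_0$ let
$$d(x)=\|Q_\theta(x)-\bar Q(x)\|_q,\qquad b_x(\theta)=\frac{Q_\theta(x)-\bar Q(x)}{\max\{d(x),D\}} .$$
Each $b_x$ is admissible. At every step, the first applicable rule is executed.

1. If some $b_x$ is unresolved, refine by it.
2. If $d(x)\le D$ for all $x\in\mathcal X_0$, stop and output $\bar\theta$.
3. If some agent has an active constraint, the first such agent selects one.
   - If some possible outcome of its rounded test contains an unresolved function, the agent broadcasts that outcome, and everyone refines by that function.
   - Otherwise the agent draws the test at random and broadcasts it, and everyone applies it.
4. Otherwise, apply the test $f=b_x$ for the first $x\in\mathcal X_0$ with $d(x)>D$.

The algorithm is aborted if it has not stopped after $W/\kappa$ updates.

*Remark 1:* Rule 4 uses the silence of all agents as information. Theorem 1 shows that silence certifies that the belief overestimates $Q^*(x)$.

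## III. Global Model

The evolution of the common state is described by a single potential.

*Lemma 1:* Along any sequence of allowed updates there is a function $\Psi:\Theta\to[0,\infty)$, initially at most $\Psi_0=CpL^6\kappa^{-4}$, with the following properties.

(a) A refinement decreases $\Psi$ by at least $1$ everywhere.

(b) Applying a test $f$ increases $\Psi(\theta)$ by at most $f(\theta)-E_\mu f+\kappa$.

(c) If $a$ is admissible and resolved, then $|a(\theta)|\le\Psi(\theta)+2$ on $\Theta$.

*Proof: Step 1: curvature.* Let $\mu'$ be any distribution on $\Theta$. Let $h_s$ be the $L_2$ distance between the square roots of the densities of $u+sA^{-1/2}g$ under $\mu$ and under $\mu'$. Put $\Delta=\int_0^\infty s^{q-1}h_s^2\,ds$.

The mutual information under $(\mu+\mu')/2$ equals the average of the two informations plus the Jensen–Shannon divergence of the two output laws. The Kullback–Leibler divergence dominates the squared distance between root densities. By the triangle inequality, the Jensen–Shannon divergence is therefore at least $h_s^2/4$. Evaluating (3) at $(\mu+\mu')/2$ gives
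$$\beta R_A(\mu')-E_{\mu'}F\le\Phi-\beta\Delta/2.\tag{9}$$

*Step 2: stability.* Let $a$ be admissible and resolved, $q'\in\{1,q\}$, and $M^{-2}\le\xi\le1/4$. We claim that
$$\big|E_{\mu'}a_+^{q'}-E_\mu a_+^{q'}\big|\le C\big(\xi+L\xi^{-4}\Delta\big).\tag{10}$$
Since $a$ is resolved, the scalar observation $a^Tu+sg_0$, with $g_0$ standard normal, can be generated from $u+sA^{-1/2}g$. The square roots of the probabilities that $\mu$ and $\mu'$ give to an event concerning this observation thus differ by at most $h_s$.

For $t>0$ take $s(t)=\xi t/(4\sqrt L)$ and the event $\{a^Tu+s(t)g_0>(1-\xi)t\}$. As $\Pr\{g_0>4\sqrt L\}\le M^{-8}$, we get
$$\mu'\{a>t\}\le(1+\xi)\,\mu\{a>(1-2\xi)t\}+2\xi^{-1}h_{s(t)}^2+3M^{-8}.$$
Integrate against $q't^{q'-1}$ over $[\xi,M^2]$, where $t^{q'-1}\le\xi^{-1}t^{q-1}$. The range $t<\xi$ contributes at most $\xi$, and $a\le M^2$ on $\Theta$. Hence
$$E_{\mu'}a_+^{q'}\le(1+C\xi)E_\mu a_+^{q'}+C\xi+CL\xi^{-4}\Delta .$$
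The same holds with $\mu$ and $\mu'$ exchanged. Since $E_\mu a_+^{q'}\le1$, (10) follows.

Now apply (10) to the six terms of a test, with $\xi$ a small constant multiple of $\kappa$. For large $C_2$ this gives $|E_{\mu'}f-E_\mu f|\le\kappa+\beta\Delta/2$. By (9), applying $f$ changes $\Phi$ to
$$\Phi'\le\Phi-E_\mu f+\kappa.\tag{11}$$

*Step 3: a scalar bound.* For a random variable $X$ with $|X|\le M^2$, we claim that
$$\int_0^\infty s^{q-1}\,\mathsf I(X;X+sg_0)\,ds\le CL\,E|X|^q+1.\tag{12}$$
The information is at most $E\,\mathrm{KL}(\mathcal N(X/s,1)\,\|\,\lambda)$ for any reference law $\lambda$.

For $s\ge M^2$, the choice $\lambda=\mathcal N(0,1)$ gives $EX^2/(2s^2)\le E\log(1+X^2/s^2)$. For $s<M^2$, let $\lambda$ be standard Cauchy with probability $M^{-4}$ and standard normal otherwise. Then
$$\begin{aligned}\mathrm{KL}(\mathcal N(t,1)\,\|\,\lambda)&\le\min\{t^2/2+2M^{-4},\ 4L+\log(2+t^2)\}\\&\le2M^{-4}+CL\log(1+t^2).\end{aligned}$$
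The term $2M^{-4}$ contributes at most $1$ to the integral, and $\int_0^\infty s^{q-1}\log(1+X^2/s^2)\,ds=C|X|^q$. This proves (12).

*Step 4: refinement.* Consider a refinement by $a$. The function $\tilde a=a/(a^TA^{-1}a)^{1/2}$ is admissible and resolved, and the new matrix is $A'=A+\sigma^2\tilde a\tilde a^T$.

Let $O_1=u+sA^{-1/2}g$ and $O_2=\sigma\tilde a^Tu+sg_0$, with independent noises. Then $A'^{-1}(AO_1+\sigma\tilde aO_2)$ is the observation in (2) for $A'$. Information is subadditive over conditionally independent observations. Using (12), and then (10) with $\xi=1/4$, we obtain for large $C_3$
$$R_{A'}(\mu')-R_A(\mu')\le CL\sigma^qE_{\mu'}|\tilde a|^q+1\le CL\sigma^q(1+L\Delta)+1\le2+\Delta/2 .$$
By (9), a refinement increases $\Phi$ by at most $2\beta$.

Each refinement multiplies $\det A$ by $1+\sigma^2$, and after $j$ refinements $A\preceq(M^{-2}+jM^2)I$. Hence $j\log(1+\sigma^2)\le(p+1)\log(1+jM^4)$, which gives $j\le j_0:=CpL^5$.

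*Step 5: the potential.* Define
$$\Psi(\theta)=\Phi+F(\theta)+3\beta(j_0-j).$$
Inserting a point mass in (3) gives $\Phi\ge-F(\theta)$, so $\Psi\ge0$. Initially $\Phi\le C\beta pL$, by (12) applied to each coordinate of $u/M$. This gives the bound $\Psi_0$. Step 4 gives (a), and (11) gives (b). Finally, the test $f=-|a|$ could be applied, and $\Psi$ would remain nonnegative. So (b) implies (c). ■

*1) Consensus Part:* By (A4), there are spanning trees directed into and out of a fixed root. At each step, the smallest index of an agent with an active constraint is passed to the root and announced. That agent's message then follows the same route. All agents therefore keep identical copies of $(A,F)$, and every arc carries $O((K+k)L)$ bits per step. No shared randomness is needed.

## IV. Convergence Analysis

We first show that $\rho$ is small on average along every policy. Let $w_x\in\mathbb R^{\mathcal X}$, $x\in\mathcal X$, be nonnegative vectors, each with sum $\gamma$. Fix $x_0$, and let $X_t$ be the chain started at $x_0$ that moves from $x$ to $z$ with probability $w_x(z)$ and is otherwise killed. Its occupancy $\nu(x)=\sum_{t\ge0}\Pr\{X_t=x\}$ satisfies
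$$\sum_x\nu(x)=H,\qquad \sum_x\nu(x)(e_x-w_x)=e_{x_0}.\tag{13}$$

The idea of the next lemma is that a process with little drift and only $m$ possible values cannot keep moving in new directions.

*Lemma 2:* Let $\|\cdot\|_*$ be an inner product norm on $\mathbb R^{\mathcal X}$ with $M^{-1}|v|\le\|v\|_*\le M|v|$. Define $\rho_*$ by (5) with this norm. Then
$$\sum_x\nu(x)\rho_*(w_x)\le2(22L)^J\,\mathsf D,\qquad \mathsf D:=\sum_x\nu(x)\|e_x-w_x\|_* .$$

*Proof:* Inner products and distances refer to $\|\cdot\|_*$. By (13), $\mathsf D\ge1/M$. Put $Z_t=e_{X_t}$, with $Z_t=0$ after killing. Let $n=B^J$, so that $10HL\le n\le M$ and $\gamma^n\le M^{-10}$.

*Blocks.* The interval $[0,n]$ is the block of level $0$, and it carries the set $\{x_0\}$. A block of level $j<J$ carrying a set $I$ is divided by equally spaced times $t_0<\dots<t_B$ into $B$ blocks of level $j+1$. The $i$-th of these carries $I\cup\{X_{t_1},\dots,X_{t_{i-1}}\}$, with killed states omitted. Each set has at most $K$ elements, is known at the start of its block, and contains the state at that time.

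Let $S_j$ be the expected sum, over the blocks of level $j$, of the distance from $Z$ at the end of the block to $\mathbb R^I$. Then $S_0\le\gamma^nM\le\mathsf D$. Blocks of level $J$ have length one, so (5) gives
$$\sum_x\nu(x)\rho_*(w_x)\le S_J+HM\gamma^n\le S_J+\mathsf D.$$
It therefore suffices to prove
$$S_{j+1}\le10L\,S_j+(10L+2)\mathsf D,\tag{14}$$
since this yields $S_J\le(22L)^J\mathsf D$.

*One block.* Fix a block of level $j$ and condition on the path up to $t_0$. Let $E_i$ denote expectation given the path up to $t_i$. Let $Y_i$ be the projection of $Z_{t_i}$ on the orthogonal complement of $\mathbb R^I$, so that $Y_0=0$.

Let $g_i$ be the normalized component of $Y_i$ orthogonal to $Y_1,\dots,Y_{i-1}$, or $0$ if that component vanishes. The contribution of the $i$-th sub-block to $S_{j+1}$ is $\langle g_i,Y_i\rangle$. Put
$$G_i=\sum_{l\le i}(g_l-E_{l-1}g_l),\qquad U_i=E_{i-1}Y_i-Y_{i-1}.$$
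Since $g_i\perp Y_{i-1}$,
$$E_{i-1}\langle G_i,Y_i\rangle-\langle G_{i-1},Y_{i-1}\rangle=E_{i-1}\langle g_i,Y_i-U_i\rangle+\langle G_{i-1},U_i\rangle .$$
Summing over $i$ gives
$$E\sum_i\langle g_i,Y_i\rangle\le E\langle G_B,Y_B\rangle+\sum_iE\big[\|U_i\|_*+\langle G_{i-1},-U_i\rangle\big].\tag{15}$$

*Bounding the inner products.* For a fixed unit vector $v$, put $\omega_l=\langle g_l,v\rangle$. Bessel's inequality gives $\sum_l\omega_l^2\le1$ on every path. Since $e^{\omega/2-\omega^2/4}\le1+\omega/2$ for $|\omega|\le1$, the process
$$\exp\Big(\tfrac12\langle G_i,v\rangle-\tfrac14\sum_{l\le i}\omega_l^2\Big)$$
is a supermartingale. Thus $Ee^{\langle G_i,v\rangle/2}\le e^{1/4}$. Using $t_+\le(2/e)e^{t/2}$, we get
$$E(\langle G_i,v\rangle-10L)_+\le M^{-5}.$$
Let $Y$ be any random vector with at most $m$ nonzero values, each of norm at most $2M$. Summing the last bound over these values gives, whatever the dependence between $Y$ and $G_i$,
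$$E\langle G_i,Y\rangle\le10L\,E\|Y\|_*+2M^{-3}.\tag{16}$$

This applies to $Y_B$. It also applies to $-U_i$, which is a function of $X_{t_{i-1}}$ by the Markov property. Moreover,
$$E\|U_i\|_*\le E\sum_{t_{i-1}\le t<t_i}\|e_{X_t}-w_{X_t}\|_*,$$
where terms after killing are zero.

Insert these bounds in (15) and sum over the blocks of level $j$. Inequality (16) is used at most $2n$ times, so its additive terms total at most $4M^{-2}\le\mathsf D$. This proves (14). ■

*Lemma 3:* For every belief $\mu$, with the norm (4),
$$\sum_x\nu(x)\rho(w_x)\le\Lambda\sum_x\nu(x)\|e_x-w_x\|.$$

*Proof:* Let $\mathcal E_\theta$, $\theta\in\Theta$, be independent standard exponential variables. Define the random inner product norm
$$\|v\|_*^2=\sum_\theta\Big(\frac{\mu(\theta)}{\mathcal E_\theta}\Big)^{2/q}\big(v^T(Q_\theta-\bar Q)\big)^2+\delta^2|v|^2 .$$
For fixed $v$, the sum equals $\|v^T(Q_\theta-\bar Q)\|_q^2\sum_\theta\chi_\theta^2$, where $\chi_\theta=(c_\theta/\mathcal E_\theta)^{1/q}$ for a probability vector $c$.

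We have $\Pr\{\chi_\theta>t\}\le c_\theta t^{-q}$. Separating the terms with $\chi_\theta>1$ gives
$$E\Big(\sum_\theta\chi_\theta^2\Big)^{1/2}\le\frac q{q-1}+\Big(\frac2{2-q}\Big)^{1/2}.$$
Also, $\min_\theta\mathcal E_\theta/c_\theta$ is standard exponential. Consequently, for $t\ge1$,
$$E\|v\|_*\le C\|v\|,\qquad \Pr\{\|v\|>2t\|v\|_*\}\le e^{-t}.\tag{17}$$

The vectors with $|v|=1$ and at most $K+1$ nonzero entries have an $M^{-4}$-net of size $e^{O(KL)}$. Take $t=CKL$. By (17), Markov's inequality and a union bound, each of the following holds with probability at least $3/4$:

- $\|v\|\le2t\|v\|_*$ on the net;
- $\sum_x\|e_x\|_*\le M$;
- $\sum_x\nu(x)\|e_x-w_x\|_*\le4C\sum_x\nu(x)\|e_x-w_x\|$.

Fix a realization satisfying all three. Both norms lie between $M^{-1}|v|$ and $M|v|$. Approximation by the net therefore gives $\|v\|\le3t\|v\|_*$ for every $v$ with at most $K+1$ nonzero entries. Hence $\rho\le3t\rho_*$, and Lemma 2 gives the claim for large $C_1$. ■

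From now on let $\zeta\le\delta/5$. By (A1), we can fix $\theta^*\in\Theta$ with $\|Q_{\theta^*}-Q^*\|_\infty\le2\delta/5$. Since $Q^*(s,\pi(s))\le V^*(s)$, with equality for $\pi^*$, (A3) gives
$$\ell(\theta^*)\ge0\ \text{ for every constraint},\qquad \ell(\theta^*)\le2\delta\ \text{ if }\pi=\pi^*.\tag{18}$$

*Theorem 1:* Let (A1)–(A3) hold with $\zeta\le\delta/5$. If no agent has an active constraint, then for every $x_0\in\mathcal X_0$
$$d(x_0)\le4\Gamma\big(\bar Q(x_0)-Q_{\theta^*}(x_0)+3H\delta\big).\tag{19}$$

*Proof:* For each $x$ reachable from $x_0$ under $\pi^*$, use (A2) to choose an agent holding $x$. Let $w_x,\ell_x,\tau_x$ belong to its constraint $(x,\pi^*)$. Choose the remaining $w_x$ arbitrarily. By (A3), the occupancy $\nu$ is supported on the reachable pairs.

Put $\Sigma=\sum_x\nu(x)(\|\ell_x\|_q+\delta)$. By (4) and (6),
$$\|e_x-w_x\|\le\|\ell_x-\bar\ell_x\|_q+2\delta\le2(\|\ell_x\|_q+\delta).$$
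Lemma 3 therefore gives $\sum_x\nu(x)\tau_x\le4(1+2\Lambda)\Sigma\le12\Lambda\Sigma$. None of these constraints satisfies (7), so
$$\Sigma\le H\delta+24\alpha\Lambda\,\Sigma+\Gamma\sum_x\nu(x)\bar\ell_x,$$
where $24\alpha\Lambda=1/2$. By (13) and (18),
$$\sum_x\nu(x)\bar\ell_x=\bar Q(x_0)-Q_{\theta^*}(x_0)+\sum_x\nu(x)\ell_x(\theta^*)\le\bar Q(x_0)-Q_{\theta^*}(x_0)+2H\delta .$$
Hence $\Sigma\le2\Gamma(\bar Q(x_0)-Q_{\theta^*}(x_0)+3H\delta)$. Finally, (13) gives
$$d(x_0)=\Big\|\sum_x\nu(x)(\ell_x-\bar\ell_x)\Big\|_q\le2\Sigma .\qquad ■$$

*Theorem 2:* For every $\eta\in(0,1/8]$ there is a constant $C$ with the following property. Put
$$T=C\,p\,(pH)^{10\eta}\log^{C}\!\Big(\frac{4mNH}{\varepsilon}\Big),$$
and let (A1)–(A4) hold with $\zeta\le\varepsilon/(HT)$. Then the broadcast messages contain at most $T$ bits in total, and each arc carries at most $T$ bits. With probability at least $2/3$, all agents output the same $\bar\theta$, and
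$$\max_{x\in\mathcal X_0}|Q_{\bar\theta}(x)-Q^*(x)|\le\varepsilon .$$

*Proof: Cost.* Let $\tilde O$ hide constants and powers of $L$. From (1),
$$K,\ \alpha^{-1}=\tilde O(H^{\eta^2}),\quad k=\tilde O(H^{2\eta}),\quad W=\tilde O(p^{1+8\eta}H^{2\eta}),\quad \Gamma\le\kappa^{-1}=\tilde O(p^{2\eta}H^{\eta}).$$
There are at most $W/\kappa$ updates, each costing $O((K+k)L)$ bits. For large $C$ the total is at most $T$. Also $125W\Gamma\le T$, so that $\zeta\le\delta/5$.

Since $\kappa^{-4}=16^4\alpha^{-8}W^{4\eta}$, a large $C_4$ ensures $3\Psi_0+3\le W$.

*Progress.* We show that, as long as $\Psi(\theta^*)\le3\Psi_0$, every update decreases $\Psi(\theta^*)$ by at least $\kappa$ in conditional expectation. For refinements this is Lemma 1(a).

In Rule 4 we have $d(x)>24\Gamma H\delta$. Theorem 1 gives $b_x(\theta^*)\le-1/(8\Gamma)\le-2\kappa$, while $E_\mu b_x=0$. Lemma 1(b) gives the required decrease.

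It remains to treat a random test in Rule 3. Let $E$ denote expectation over its draw. We claim that, before rounding,
$$Ef(\theta^*)\le0,\qquad EE_\mu f\ge\alpha/\Gamma=4\kappa.\tag{20}$$
Condition (7) reads $\|y\|_q>2\alpha+\Gamma\bar y$. In the first case of (8), it gives $-\bar y>\alpha/\Gamma$, and (18) gives $y(\theta^*)\ge0$. So (20) holds.

Consider the second case. Every rounded outcome of $\hat y$ is admissible and resolved. Averaging Lemma 1(c) over the outcomes and using (18), we get
$$0\le y(\theta^*)\le3\Psi_0+3\le W .$$
At each $\theta$, convexity and Jensen's inequality give
$$|y|^q\le E|\hat y|^q\le2|y|^q+2E|\hat y-y|^q\le2|y|^q+2E|\hat y-\hat y'|^q .$$
Therefore $Ef(\theta^*)\le-y(\theta^*)+W^{-\eta}y(\theta^*)^{1+\eta}\le0$.

For the second part of (20), we use the von Bahr–Esseen inequality [22]: independent centered real variables $\xi_j$ satisfy $E|\sum_j\xi_j|^q\le2\sum_jE|\xi_j|^q$ when $1\le q\le2$. Applying it at each $\theta$ and averaging over $\mu$ gives
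$$E\|\hat y-\hat y'\|_q^q\le2k^{-\eta}\big(2\rho(w)/\tau\big)^q\le k^{-\eta}\le\alpha^2/4 .$$
Since $\|y\|_q>\alpha$, we have $\frac12\|y\|_q^q-\alpha^2/4\ge\alpha\|y\|_q/4$. Thus
$$EE_\mu f\ge-\bar y+\|y\|_q/\Gamma>2\alpha/\Gamma,$$
and (20) is proved. Rounding costs at most $2\kappa$. By Lemma 1(b), the expected change of $\Psi(\theta^*)$ is at most $-4\kappa+2\kappa+\kappa=-\kappa$.

*Termination and accuracy.* Let $\Psi^{(t)}$ be the value of $\Psi(\theta^*)$ after $t$ updates. Stop the process $\Psi^{(t)}+\kappa t$ when the algorithm ends or when the process first exceeds $3\Psi_0$. It is then a nonnegative supermartingale starting at or below $\Psi_0$. By the maximal inequality, with probability at least $2/3$ it never exceeds $3\Psi_0$.

On this event the algorithm stops by Rule 2 within $3\Psi_0/\kappa$ updates, so it is not aborted. At that moment every $b_x$ is resolved and $d(x)\le D$. Lemma 1(c) gives, for $x\in\mathcal X_0$,
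$$|Q_{\theta^*}(x)-\bar Q(x)|\le WD=24\varepsilon/25 .$$
Since $\bar Q=Q_{\bar\theta}$ and $\|Q_{\theta^*}-Q^*\|_\infty\le\delta\le\varepsilon/25$, the result follows. ■

*Remark 2:* To obtain failure probability $\delta_0$, run the algorithm $O(\log(1/\delta_0))$ times. Select an output that is within $2\varepsilon$, on $\mathcal X_0$, of more than half of the outputs. Its error is at most $3\varepsilon$.

*Remark 3:* The exponent $q$ balances two effects. Averaging $k$ samples reduces the noise in $L_q$ only if $q>1$. On the other hand, the slack $y(\theta^*)$ of a suboptimal action is bounded only by $W$, which costs the factor $W^{q-1}$ in (8). Taking $q$ just above $1$ makes both costs small powers of $pH$.

## V. Examples

The algorithm is not intended for simulation, so we illustrate Theorem 2 analytically.

*1) Joint coverage:* Let $\zeta=0$. If the sets $\mathcal X_i$ cover $\mathcal X$, take $\mathcal X_0=\mathcal X$. The greedy policy of the output then loses at most $2H\varepsilon$ at every state. Less coverage also suffices. Let $\mathcal X_0$ consist of the $p$ basis pairs of Section II. Accuracy $\varepsilon/p$ on these pairs gives accuracy $\varepsilon$ everywhere, so only the optimal trajectories from $p$ pairs have to be covered.

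*2) Finite data from restricted regions:* Let each agent run its own behavior policy with its own starting and stopping states, as in [1]. Let $\mathcal X_i$ contain the pairs that agent $i$ has visited at least $n$ times. Let $r_i$ and $P_i$ be the empirical averages over the first $n$ visits. By Hoeffding's inequality, (A3) holds with probability at least $9/10$ for
$$\zeta=H\sqrt{2\log(20Nm)/n}.$$
Thus, under (A1) and (A2), $n=\tilde O(H^4T^2/\varepsilon^2)$ suffices, and the communication does not grow with the amount of data. We do not claim that this sample size is optimal.

*3) Lower bound:* Take $p$ absorbing states, one action and indicator features, so that $Q^*=Hr$. Let one agent hold all rows. There are $\lceil H/\varepsilon\rceil^p$ reward vectors whose Q-functions are pairwise more than $2\varepsilon$ apart. By Fano's inequality, any other agent must receive $\Omega(p\log\lceil H/\varepsilon\rceil)$ bits to succeed with probability $2/3$. Theorem 2 is therefore optimal up to polylogarithmic factors and an arbitrarily small power of $pH$.

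## VI. Conclusion

Agents with complementary behavior policies can find a linearly representable optimal Q-function with communication almost linear in the number of features. The dependence on the horizon is smaller than any fixed power, and the dependence on the size of the MDP and on the accuracy is polylogarithmic.

The result has several limitations. Computing the belief and searching for active constraints may take exponential time. The algorithm uses many short rounds, and its messages reveal some successor states. The exponent of the logarithm is $O(\eta^{-3})$, so the gain over earlier methods is asymptotic and requires $\log m$ to be small compared with powers of $p$ and $H$. It remains open whether the same communication can be achieved with polynomial local computation, and whether the factor $(pH)^{10\eta}$ can be made polylogarithmic.
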